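# The Minimax Cost of Plug-In Estimation for Functionals of M-Estimands under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-stabilized one-step estimators provide confidence intervals for smooth functionals of an M-estimand from contextual bandit data, but their weights must be rebuilt for each functional. We determine the cost of estimating the M-estimand once and plugging it in. Consider a correctly specified Gaussian model with $d$ subgroups, action probabilities at least $\epsilon$, and $T\gtrsim d\log(2d)\epsilon^{-4/3}$ rounds. Any one linear functional can be estimated within a constant multiple of its stabilized standard error. For plug-in estimators that see the data and all realized policies, but not the rule that chose them, the minimax multiple is of order exactly $\min\{\sqrt d,\epsilon^{-1/3}\}$. It is constant when the policies are planned in advance. Two policy updates already force a factor of order $\min\{\sqrt d,\epsilon^{-3/10}\}$ at the 95% level. For general contextual bandits with finitely many actions, we give one set of observation weights that loses at most a factor $4\epsilon^{-1/3}$ for every square-integrable influence function.

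## 1 Introduction

An experiment is usually analyzed by fitting one model and reading many contrasts from it. For i.i.d. data and a regular finite-dimensional M-estimand $\theta$, this loses nothing. The one-step estimator of $v^\top\theta$ equals $v^\top\hat\theta$ for a single vector $\hat\theta$ (van der Laan et al., 2026).

Adaptive sampling makes the variance of each observation depend on the past. A standard remedy divides each term by its conditional standard deviation (Luedtke and van der Laan, 2016; Hadad et al., 2021; Bibaut et al., 2021). Leiner, Bibaut, Kallus, Ramdas and Khamaru (2026), henceforth LBKRK, extend this remedy to smooth functionals of M-estimands. Their weights depend on the functional, so their estimates of $\theta_1$ and $\theta_2$ need not add up to their estimate of $\theta_1+\theta_2$.

One would like to strengthen their result by attaining the same standard errors with one estimator of $\theta$. Candidates include least squares, online debiasing (Deshpande et al., 2018), square-root propensity weighting (Zhang et al., 2021), contextual weighting (Zhan et al., 2021) and matrix stabilization (Leiner, Dunn and Ramdas, 2026). Existing lower bounds for adaptive linear models (Lattimore, 2023; Khamaru et al., 2025) do not decide the question, because they also bind estimators that are told the functional.

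**Table 1.** Minimax ratio of error to stabilized standard error, up to universal constants, under Assumptions 1–3 with $T\gtrsim d\log(2d)\epsilon^{-4/3}$.

| | Policies planned in advance | Adaptive policies |
|---|---|---|
| One estimator per functional | $1$ | $1$ |
| One estimator of $\theta$, plugged in | $1$ | $\min\{\sqrt d,\ \epsilon^{-1/3}\}$ |

**Summary of Contributions.** We show that this strengthening is impossible, and we find how closely it can be approached. Throughout, estimators know the realized policies but not the rule behind them.

1. We prove a **sharp lower bound** (Theorem 1) for all plug-in estimators in a Gaussian subgroup model, including nonlinear, biased and randomized ones. The functional is fixed before the experiment, so the loss is not a multiplicity correction.
2. We show that in this model **a bounded number of policy updates** already forces a polynomial loss with constant probability (Theorem 2).
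3. We construct **one weighting for all functionals** (Theorem 3), for arbitrary contexts and finitely many actions. Its loss has the optimal order $\epsilon^{-1/3}$, whereas ordinary inverse propensity weighting can lose $\epsilon^{-1/2}$.

**Paper Organization.** Section 2 defines the model and the benchmark. Section 3 states the results, Section 4 illustrates the mechanism, and Section 5 lists open questions. The appendices discuss related work and contain all proofs.

**Notation.** Let $[n]=\{1,\dots,n\}$ and $Pf=\int f\,dP$. We write $x\lesssim y$ if $x\le Ky$ for a universal constant $K$. The map $\operatorname{clip}$ is the projection of $\mathbb R$ onto $[-1,1]$.

## 2 Problem Setup

In round $t\in[T]$ we observe $Z_t=(C_t,A_t,Y_t)$, and we write $X_t=(C_t,A_t)$. A *design* is a rule that maps the history $\mathcal F_{t-1}$ to a policy $\pi_t$.

**Assumption 1 (Sampling).** Given the past, $C_t\sim P_C$, $A_t\sim\pi_t(\cdot\mid C_t)$ and $Y_t\sim P_Y(\cdot\mid X_t)$. The action set is finite, and $\pi_t(a\mid c)\ge\epsilon$ always, for a known $\epsilon\in(0,1/2]$.

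**Assumption 2 (Available information).** An estimator is a possibly randomized function of the log $(Z_t,\pi_t)_{t\le T}$. Each $\pi_t$ is recorded at all contexts and actions. The design itself is not supplied.

Assumption 2 grants all the information that the estimators of LBKRK use.

Fix an evaluation policy $\pi_e$. Let $P_e$ be the law of one observation under it, and put $w_t=\pi_e/\pi_t$. For nonzero $f\in L^2(P_e)$, define
$$
\sigma_t^2(f)=P_e[w_tf^2],\qquad s_T(f)=\frac{\sqrt T}{\sum_{t=1}^T\sigma_t(f)^{-1}}. \tag{1}
$$
For a functional with influence function $\varphi$, Theorem 2 of LBKRK establishes asymptotic normality with standard error $\sqrt T/\sum_t\hat\sigma_t^{-1}w_t$. Replacing $\hat\sigma_t$ by $\sigma_t(\varphi)$, and $w_t$ by its conditional mean $1$, gives $s_T(\varphi)$. We call this the *stabilized standard error*.

Our lower bounds use the following special case.

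**Assumption 3 (Subgroup model).** Contexts are uniform on $[d]$, actions lie in $\{0,1\}$, and $\pi_e\equiv1/2$. Outcomes follow $Y\mid C,A\sim N(A\theta_C,1)$, with $\theta\in[-1,1]^d$.

Here $\theta$ is the M-estimand for the loss $(y-a\theta_c)^2/2$. The functional $v^\top\theta$ has influence function $\varphi_v=2d\,v_c\,a(y-\theta_c)$. We abbreviate $\pi_t(c)=\pi_t(1\mid c)$, $\sigma_t(v)=\sigma_t(\varphi_v)$ and $s_T(v)=s_T(\varphi_v)$. Then
$$
\sigma_t^2(v)=d\sum_{c=1}^d\frac{v_c^2}{\pi_t(c)}. \tag{2}
$$
These variances are known, so variance estimation plays no part in the lower bounds. For $v\neq0$, the standardized error of an estimate $\hat\Psi$ is
$$
\operatorname{Err}_v(\hat\Psi)=\frac{|\hat\Psi-v^\top\theta|}{s_T(v)}.
$$
A *plug-in estimator* has the form $v^\top\hat\theta$, where $\hat\theta$ does not depend on $v$. Every family of estimators that is linear in $v$ has this form.

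## 3 Main Results

We first check that the benchmark is attainable for each functional separately. Define
$$
\hat\Psi_v=\Big(\sum_t\sigma_t(v)^{-1}\Big)^{-1}\sum_t\sigma_t(v)^{-1}\,\frac{d\,v_{C_t}A_tY_t}{\pi_t(C_t)}.
$$
This is the stabilized one-step estimator with pilot estimate zero, normalized as in (1). Let $\hat\theta^{\rm co}$ collect these estimates over the $d$ coordinate vectors.

**Proposition 1 (Attainability of the benchmark).** *Under Assumptions 1–3, the following hold for all $T$, $\theta$ and $v\ne0$.*

*(a) For every design, $\mathbb E\operatorname{Err}_v(\hat\Psi_v)^2\le2$.*

*(b) If $\pi_1,\dots,\pi_T$ are nonrandom, then $\mathbb E\operatorname{Err}_v(v^\top\hat\theta^{\rm co})^2\le2$.*

*(c) For every design, $\mathbb E\operatorname{Err}_v(v^\top\hat\theta^{\rm co})^2\le2d$.*

Part (a) allows adaptivity, and part (b) uses a plug-in estimator. The two guarantees cannot be combined.

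### 3.1 Lower bounds for plug-in estimators

For a sufficiently large universal constant $K_0$, we require
$$
T\ge K_0\,d\log(2d)\,\epsilon^{-4/3}. \tag{3}
$$

**Theorem 1 (Minimax cost of plugging in).** *Under Assumptions 1–3 and (3),*
$$
\min\{\sqrt d,\epsilon^{-1/3}\}\ \lesssim\ \inf_{\hat\theta}\ \sup_{\theta,\,v,\,\mathrm{design}}\mathbb E\operatorname{Err}_v(v^\top\hat\theta)\ \le\ 6\min\{\sqrt d,\epsilon^{-1/3}\}.
$$
*The upper bound also holds in root mean square. The lower bound needs only $v\in\{-1,0,1\}^d$ and designs that update their policy at most $\log_2(1/\epsilon)$ times.*

The supremum over $v$ is outside the expectation, and the loss does not shrink as $T$ grows. Theorem 2 of LBKRK allows weights of order $T^{1/3}$. At that rate, with $d=\lceil T^{2/9}\rceil$ subgroups, plugging in loses a factor of order $T^{1/9}$.

A large expected error could be due to rare events. The next result gives a polynomial loss with constant probability.

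**Theorem 2 (Few policy updates).** *For $L\ge1$, let*
$$
\gamma_L=\frac{2^L-1}{3\cdot2^L-2},\qquad\text{so that}\quad \gamma_1=\tfrac14,\quad\gamma_2=\tfrac3{10},\quad\gamma_L\uparrow\tfrac13 .
$$
*There is $b_L>0$, depending only on $L$, with the following property. Under Assumptions 1–3 and (3), for every $\hat\theta$ there exist $\theta$, a nonzero $v\in\{-1,0,1\}^d$ and a design with at most $L$ updates such that*
$$
\Pr\Big(\operatorname{Err}_v(v^\top\hat\theta)\ge b_L\min\{\sqrt d,\epsilon^{-\gamma_L}\}\Big)>\frac1{8L+4}.
$$

In particular, suppose the intervals $v^\top\hat\theta\pm z\,s_T(v)$ each have 95% coverage for all $\theta$ and all three-batch designs. Then $z\gtrsim\min\{\sqrt d,\epsilon^{-3/10}\}$. In contrast, $\hat\Psi_v\pm7s_T(v)$ has 95% coverage under every design, by Proposition 1(a) and Chebyshev's inequality.

### 3.2 One weighting for all functionals

We now drop Assumption 3. Each pair $x=(c,a)$ receives one unit of weight to spend over the experiment. It spends in proportion to $\sqrt{\pi_t(x)}$, where $\pi_t(x)=\pi_t(a\mid c)$, until nothing is left. Any balance is spread over a short final window.

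Formally, let $k=\lceil\epsilon^{1/3}T\rceil$ and
$$
H_t(x)=\min\Big\{1,\ \frac1k\sum_{s\le t}\sqrt{\pi_s(x)}\Big\},\qquad
h_t=\begin{cases}H_t-H_{t-1},&t\le T-k,\\ (1-H_{T-k})/k,&t>T-k.\end{cases}
$$
The weighted empirical measure is
$$
\hat Pf=\sum_{t=1}^Th_t(X_t)\,w_t(X_t)\,f(Z_t).
$$

**Theorem 3 (Simultaneous weighting).** *Suppose Assumption 1 holds and $T\ge\epsilon^{-1/3}$. For every design and every nonzero $f\in L^2(P_e)$, the estimator $\hat Pf$ is unbiased for $P_ef$, and*
$$
\bigg(\mathbb E\,\frac{(\hat Pf-P_ef)^2}{s_T(f)^2}\bigg)^{1/2}\le4\epsilon^{-1/3}.
$$

The policies need not converge or belong to a class of small entropy. By Theorem 1 with $d\ge\epsilon^{-2/3}$, no rule that is linear in $f$ has a general guarantee of smaller order.

To apply this to M-estimands, let $\Psi=P_em_{\theta_{P_e}}$ be a functional in the framework of LBKRK, with influence function $\varphi\neq0$. Let $(\bar\theta,\bar\eta,\bar\alpha)$ be estimates of the M-estimand, the nuisance and the Riesz representer, fitted before round $1$. Put $\bar F=m_{\bar\theta}-\partial_\theta\ell_{\bar\theta,\bar\eta}[\bar\alpha]$, where $\ell$ is the loss.

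**Corollary 1 (One-step estimation with common weights).** *Suppose Assumption 1 holds, with $P_e$ fixed and $\epsilon^{-1}=O(T^{1/2})$. Assume*
$$
\|\bar F-\Psi-\varphi\|_{L^2(P_e)}=o_p(T^{-1/4}),\qquad P_e\bar F-\Psi=o_p(T^{-1/2}).
$$
*Then $(\hat P\bar F/\hat P1-\Psi)/s_T(\varphi)=O_p(\epsilon^{-1/3})$.*

Under the regularity and envelope assumptions of LBKRK, both conditions follow from $o_p(T^{-1/4})$ rates for the three pilot estimates.

**Remark 1.** The self-normalized estimator of LBKRK weights all rounds equally, which corresponds to $h_t=1/T$. This can lose a factor of order $\epsilon^{-1/2}$. Take $d=1$ and $\theta=0$, with $\pi_t=\epsilon$ for $t\le T/2$ and $\pi_t=1/2$ afterwards. The inverse propensity average has variance at least $1/(3\epsilon T)$, while $s_T^2\le8/T$.

## 4 Illustration

The following order-of-magnitude calculation explains the case $L=1$. No proof relies on it.

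In a first batch, treat each subgroup with probability $\epsilon^{1/2}$. In a second batch of equal size, *promote* about half of the subgroups to probability $1/2$ and lower the rest to $\epsilon$. Estimate $\theta_c$ by averaging its two batch means. Give the first mean weight $\beta_+$ in promoted subgroups and weight $\beta_-$ in the others. Three situations can occur.

| Promotion rule | Contrast $v$ | Standardized error, at least of order |
|---|---|---|
| Planned in advance | Supported on promoted subgroups | $\beta_+\,\epsilon^{-1/4}$ |
| Planned in advance | Supported on the other subgroups | $(1-\beta_-)\,\epsilon^{-1/4}$ |
| Promote $c$ if its first-batch error has sign $v_c$ | $v\in\{-1,1\}^d$ | $\lvert\beta_+-\beta_-\rvert\sqrt d$ |

The first two rows reflect variance. The third reflects selection bias, which accumulates over subgroups. The largest entry is at least of order $\min\{\sqrt d,\epsilon^{-1/4}\}$.

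An estimator might try to detect which situation it faces. But if the signs $v_c$ in the third row are uniformly random, the promoted set is independent of the noise. The log then has exactly the law of an experiment planned in advance. Only an estimator that is told $v$ can see the selection.

The third rule compares a batch mean with a reference value that equals the truth, as does the model auditing policy of LBKRK. Allowing promotions at several times raises the exponent from $1/4$ to $1/3$.

## 5 Conclusion

In the subgroup model, the precision of stabilized estimators cannot be attained without tailoring the estimator to the functional. The best plug-in estimator loses a factor of order $\min\{\sqrt d,\epsilon^{-1/3}\}$ in the worst case.

Three questions remain open. First, our lower bounds use Assumption 2, and an analyst who also knows how the design would have responded to other histories may do better. Second, we do not claim that the exponents $\gamma_L$ are optimal at a fixed confidence level. Third, the $\sqrt d$ upper bound is proved only for the subgroup model, and it would be useful to extend it to general $d$-dimensional M-estimands.

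## Appendix A. Relationship to Prior Work

**Lower bounds under adaptivity.** Khamaru et al. (2025) show that the error for one coordinate of an adaptive linear model can exceed its least squares standard error by a factor that grows with the dimension. Lattimore (2023) proves a related bound, and Lin et al. (2023) identify restrictions on adaptivity that reduce the factor. Those lower bounds concern a benchmark that is unattainable even for a known functional. Ours is attainable for each functional, and the loss comes from using one estimator for all of them. To our knowledge, this separation is new. Shen et al. (2026) give complementary positive results under a stability condition on the design.

**Plug-in estimation.** Bickel and Ritov (2003) study when a rate-optimal nonparametric estimator can be plugged into a class of functionals with i.i.d. data. The obstruction there is smoothing bias. Our model is finite-dimensional, and its obstruction disappears without adaptivity.

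**Context-dependent weights.** The estimator $\hat\theta^{\rm co}$ is essentially the contextual StableVar estimator of Zhan et al. (2021), whose central limit theorem assumes stable propensities. The weights in Theorem 3 share its square-root form, but they are predictable and sum to one along every path. Spending a fixed budget over time also appears in the stick-breaking weights of Hadad et al. (2021), where the budget is variance, and in one-way trading (El-Yaniv et al., 2001).

**Proof ideas.** Identity (7) below is the one underlying the van Trees inequality (Gill and Levit, 1995). The selection bias of adaptively collected means is well known (Shin et al., 2019). The grid in the proof of Theorem 2 resembles those used for batched bandits (Perchet et al., 2016).

## Appendix B. Deferred Proofs

### B.1 Proof of Proposition 1

(a) The variables $D_t=d\,v_{C_t}A_tY_t/\pi_t(C_t)-v^\top\theta$ are martingale differences, with
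$$
\mathbb E[D_t^2\mid\mathcal F_{t-1}]\le d\sum_c\frac{v_c^2(1+\theta_c^2)}{\pi_t(c)}\le2\sigma_t^2(v).
$$
The claim follows because $\operatorname{Err}_v(\hat\Psi_v)=|T^{-1/2}\sum_tD_t/\sigma_t(v)|$.

For the other parts, let $U(c)=\sum_t\sqrt{\pi_t(c)}$. The $c$-th coordinate has stabilized standard error $s_c=\sqrt{dT}/U(c)$. Lemma 1 applied to $\varphi_v$ gives
$$
\sum_cv_c^2s_c^2\le s_T(v)^2. \tag{4}
$$

(b) We have
$$
v^\top\hat\theta^{\rm co}=\sum_t\frac{d\,v_{C_t}A_tY_t}{U(C_t)\sqrt{\pi_t(C_t)}}.
$$
For nonrandom policies the summands are independent. The sum has mean $v^\top\theta$ and variance at most $2\sum_cv_c^2s_c^2$. Now apply (4).

(c) By Cauchy–Schwarz and (4), $\operatorname{Err}_v(v^\top\hat\theta^{\rm co})^2\le\sum_c(\hat\theta^{\rm co}_c-\theta_c)^2/s_c^2$. Each term has mean at most $2$ by (a). ∎

### B.2 Proof of Theorem 1

**Upper bound.** Proposition 1(c) gives the bound $\sqrt{2d}$. Next, let $\hat\theta_c=\hat P[2d\,\mathbf 1\{C=c\}AY]$. Then $v^\top\hat\theta=\hat Pf_v$ with $f_v=2d\,v_c\,ay$. We have $P_ef_v=v^\top\theta$ and $\sigma_t^2(f_v)\le2\sigma_t^2(v)$. Theorem 3 therefore gives the bound $4\sqrt2\,\epsilon^{-1/3}$. Use whichever estimator has the smaller bound.

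**Lower bound.** Let $\rho=\min\{\sqrt d,\epsilon^{-1/3}\}$. If $\rho$ is below the constant $\rho_0$ of Lemma 3, Lemma 2 suffices. Otherwise apply Lemma 3 with
$$
\kappa=\rho^{-1/2},\qquad L=\lfloor\log_2\rho\rfloor,\qquad r_j=2^{-j}\quad(j\in[L]).
$$
Conditions (5) hold, and $r_L<2/\rho$. Hence
$$
\sum_{j=2}^{L+1}\frac{\sqrt{r_{j-1}}}{r_j}\le\sum_{j=2}^L2^{(j+1)/2}+\sqrt{2\rho}\lesssim\sqrt\rho .
$$
Thus $\Delta\lesssim1/\rho$, and Lemma 3(a) completes the proof. ∎

### B.3 Proof of Theorem 2

Let $\rho=\min\{\sqrt d,\epsilon^{-\gamma_L}\}$. By Lemma 2, we may assume that $\rho$ exceeds any given constant depending on $L$. Set
$$
\kappa=\rho^{-1/(2-2^{1-L})},\qquad r_j=\tfrac12\kappa^{\,2-2^{2-j}}\quad(j\in[L]).
$$
Then $\kappa^2\le1/\rho$, $\kappa^2/\rho^2=\rho^{-1/\gamma_L}\ge\epsilon$ and $r_1=1/2$. For large $\rho$ we also have $r_j\le\kappa/2\le2^{-L}$ for $j\ge2$, and $\rho r_L=\frac12\kappa^{-2^{1-L}}\ge1$. So (5) holds.

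The ratio $\kappa\sqrt{r_{j-1}}/r_j$ equals $\sqrt2$ for $2\le j\le L$ and equals $1/\sqrt2$ for $j=L+1$. Therefore $\Delta\le(1+\sqrt2L)/\rho$. Apply Lemma 3(b), noting that $0.27/(2L+1)>1/(8L+4)$. ∎

### B.4 Proof of Theorem 3

Let $\Lambda$ and $U$ be as in Lemma 1, and let $|\Lambda|$ be the total mass of $\Lambda$. Each function $h_t$ is $\mathcal F_{t-1}$-measurable. By change of measure,
$$
D_t=h_t(X_t)w_t(X_t)f(Z_t)-P_e[h_tf]
$$
is a martingale difference with $\mathbb E[D_t^2\mid\mathcal F_{t-1}]\le\int h_t^2\pi_t^{-1}\,d\Lambda$. Since $\sum_th_t\equiv1$ on every path, $\hat Pf-P_ef=\sum_tD_t$. This proves unbiasedness.

**Early rounds.** For $t\le T-k$ we have $h_t^2/\pi_t\le k^{-2}$. Lemma 1 and $U\le T$ give $s_T(f)^2\ge|\Lambda|/T$. Therefore
$$
\mathbb E\,\frac{(\sum_{t\le T-k}D_t)^2}{s_T(f)^2}\le\frac{T^2}{k^2}\le\epsilon^{-2/3}.
$$

**Final window.** The set $\mathcal U=\{x:H_{T-k}(x)<1\}$ is determined by $\mathcal F_{T-k}$. For $t>T-k$ we have $h_t\le\mathbf 1_{\mathcal U}/k$, so
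$$
\mathbb E\Big[\Big(\sum_{t>T-k}D_t\Big)^2\,\Big|\,\mathcal F_{T-k}\Big]\le\frac{\Lambda(\mathcal U)}{k\epsilon}.
$$
On $\mathcal U$ we have $U\le2k$, whatever the last $k$ policies are. Lemma 1 thus gives $s_T(f)^2\ge T\Lambda(\mathcal U)/(4k^2)$, and this lower bound is $\mathcal F_{T-k}$-measurable. When $\Lambda(\mathcal U)=0$, the sum vanishes almost surely. Since $k\le2\epsilon^{1/3}T$,
$$
\mathbb E\,\frac{(\sum_{t>T-k}D_t)^2}{s_T(f)^2}\le\frac{4k}{T\epsilon}\le8\epsilon^{-2/3}.
$$
Minkowski's inequality and $1+\sqrt8\le4$ finish the proof. ∎

### B.5 Proof of Corollary 1

For every $f$ we have $s_T(f)\le\|f\|_{L^2(P_e)}/\sqrt{\epsilon T}$. Theorem 3 then gives $\hat P1=1+O_p(\epsilon^{-5/6}T^{-1/2})=1+o_p(1)$.

Let $r=\bar F-\Psi-\varphi$. Applying Theorem 3 conditionally on the pilot gives
$$
\hat Pr=P_er+O_p\big(\epsilon^{-5/6}T^{-1/2}\|r\|_{L^2(P_e)}\big)=o_p(\epsilon^{-1/3}T^{-1/2}).
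$$
Also, $s_T(\varphi)^2\ge P_e[\pi_e\varphi^2]/T$ and $\hat P\varphi/s_T(\varphi)=O_p(\epsilon^{-1/3})$. The claim follows from $\hat P\bar F/\hat P1-\Psi=(\hat P\varphi+\hat Pr)/\hat P1$. ∎

## Appendix C. Auxiliary Lemmas

**Lemma 1.** *For nonzero $f\in L^2(P_e)$, let $\Lambda(B)=P_e[\pi_ef^2\mathbf 1\{X\in B\}]$ and $U(x)=\sum_t\sqrt{\pi_t(x)}$. Then $s_T(f)^2\ge T\int U^{-2}\,d\Lambda$.*

*Proof.* Write $\sigma_t^2=\sigma_t^2(f)=\int\pi_t^{-1}d\Lambda$ and $q_t=\sigma_t^{-1}/\sum_s\sigma_s^{-1}$. Convexity of $y\mapsto y^{-2}$ gives
$$
U^{-2}=\Big(\sum_tq_t\frac{\sqrt{\pi_t}}{q_t}\Big)^{-2}\le\sum_t\frac{q_t^3}{\pi_t}.
$$
The integral of the right side is $\sum_tq_t^3\sigma_t^2=(\sum_t\sigma_t^{-1})^{-2}=s_T(f)^2/T$. ∎

**Lemma 2.** *Suppose Assumption 3 holds, $T\ge2d$ and $\pi_t\equiv1/2$. Let $v=(1,0,\dots,0)$. For every estimator $\hat\Psi$, there is a $\theta$ with $\Pr(\operatorname{Err}_v(\hat\Psi)\ge1/2)\ge1/4$.*

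*Proof.* Here $s:=s_T(v)=\sqrt{2d/T}\le1$. The laws of the log under $\theta=0$ and $\theta=sv$ have Kullback–Leibler divergence $Ts^2/(4d)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two probabilities of an error of at least $s/2$ therefore sum to at least $1/2$. ∎

**Lemma 3 (Hidden selection).** *There are universal constants $\rho_0$ and $K$ with the following property. Suppose Assumptions 1–3 and (3) hold. Let $\rho\ge\rho_0$, $\kappa>0$ and $\frac12=r_1>\dots>r_L$ satisfy*
$$
\rho^2\le d,\qquad\epsilon\rho^2\le\kappa^2\le1/\rho,\qquad1/\rho\le r_j\le2^{-j}\quad(j\in[L]). \tag{5}
$$
*Put $r_0=1$, $r_{L+1}=1/\rho$ and*
$$
\Delta=\frac1\rho\Big(1+\kappa\sum_{j=2}^{L+1}\frac{\sqrt{r_{j-1}}}{r_j}\Big).
$$
*For every $\hat\theta$, each of the following holds for some $\theta\in[-1,1]^d$, some nonzero $v\in\{-1,0,1\}^d$ and some design with at most $L$ updates:*

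*(a) $\mathbb E\operatorname{Err}_v(v^\top\hat\theta)\ge0.27/(K\Delta)$;*

*(b) $\Pr\big(\operatorname{Err}_v(v^\top\hat\theta)\ge1/(K\Delta)\big)\ge0.27/(2L+1)$.*

*Proof.* We construct one nonadaptive experiment and $2L+1$ random contrasts. Each contrast can be realized as a fixed contrast under a suitable design. We then show that no estimator is accurate for all of them.

Write $n=T/d$, and let $*$ denote the index $L+1$. By (5), $2^L\le\rho$, $\epsilon^{-1}\ge\rho^2/\kappa^2$ and $\epsilon^{-1/3}\ge\rho$. Hence (3) implies
$$
n\ge K_0\log(2d)\,\rho^3/\kappa^2\ge K_0\log(2d)\,\rho^4. \tag{6}
$$

**Step 1: A reference experiment.** Let $t_0=0$, $t_*=T$ and $t_j=T-\lceil r_jT\rceil$ for $j\in[L]$. Batch $j$ consists of the rounds $t_{j-1}<t\le t_j$. Batch $1$ has between $T/3$ and $T/2$ rounds. Batch $j\ge2$ has at most $2r_{j-1}T$ rounds.

Draw the $\theta_c$ independently from $N(0,\tau^2)$, where $\tau=\rho^2/\sqrt n$. Independently, draw i.i.d. types $J_c\in[L+1]$ with probabilities
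$$
p_j=2^{-j/4}/12\quad(j\in[L]),\qquad p_*=1-\sum_{j\le L}p_j\ge\tfrac12.
$$
Let $\mathcal C_j=\{c:J_c=j\}$ and $d_j=|\mathcal C_j|$. Use the policies
$$
\pi_t(c)=\begin{cases}\rho^{-2}&\text{in batch }1,\\ \kappa^2\rho^{-2}&\text{in batches }2,\dots,J_c,\\ 1/2&\text{in later batches.}\end{cases}
$$
Thus type $j\le L$ is promoted after batch $j$, and type $*$ is never promoted. All these probabilities lie in $[\epsilon,1/2]$.

Let $N_{cj}$ count the rounds of batch $j$ with $X_t=(c,1)$. Let $S_{cj}$ be the sum of $Y_t-\theta_c$ over those rounds. Let $\mathcal G$ be generated by the types, contexts and actions. Given $\mathcal G$, the $S_{cj}\sim N(0,N_{cj})$ and the $\theta_c\sim N(0,\tau^2)$ are all independent.

Let $\mathcal D$ be generated by $\mathcal G$, the outcomes and the estimator's random seed. A subscript $\mathcal D$ denotes conditioning on it. Given $\mathcal D$, the $\theta_c$ are independent normal variables with variances $1/I_c$, where $I_c=\tau^{-2}+\sum_jN_{cj}$. Moreover,
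$$
\sum_jS_{cj}-\theta_c/\tau^2=I_c(\mathbb E_{\mathcal D}\theta_c-\theta_c).
$$
Since $\hat\theta$ is $\mathcal D$-measurable, the error $\delta=\hat\theta-\theta$ satisfies
$$
\mathbb E_{\mathcal D}\Big[\delta_c\Big(\sum_{j=1}^{L+1}S_{cj}-\frac{\theta_c}{\tau^2}\Big)\Big]=1\qquad\text{for every }c. \tag{7}
$$

**Step 2: Test contrasts.** Define
$$
a_j=\frac{2\sqrt{r_{j-1}n}}\rho\quad(j\in[L+1]),\qquad\nu_1=\frac{\sqrt n}\rho,\qquad\nu_j=\kappa a_j\quad(2\le j\le L+1).
$$
Let $\lambda=1/\mathbb E|N(0,1)|\approx1.25$, and set
$$
F_{c1}=\operatorname{clip}\big(\lambda\sqrt{N_{c1}}\operatorname{sgn}(S_{c1})/a_1\big),\qquad F_{cj}=\operatorname{clip}(S_{cj}/a_j)\quad(2\le j\le L).
$$
Given $(\mathcal D,\theta)$, draw the following vectors with independent coordinates.

- For $j\in[L+1]$, the vector $v^j$ has uniform signs on $\mathcal C_j$ and is zero elsewhere.
- For $j\in[L]$, the vector $g^j$ has signs on $\mathcal C_j\cup\mathcal C_*$ and is zero elsewhere. Its $c$-th coordinate has mean $-F_{cj}$ on $\mathcal C_j$ and mean $(p_j/p_*)F_{cj}$ on $\mathcal C_*$.

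We claim that for each such vector $V$, the joint law of $\theta$, $V$ and the log is a mixture of experiments in which the parameter, the contrast and the design are fixed before round $1$. For $v^j$, it suffices to condition on $\theta$, the types and the signs.

For $g^j$, call a subgroup *undecided* if its type is $j$ or $*$. Reveal $\theta$, the set of undecided subgroups, and the types of all other subgroups. This determines the policies up to time $t_j$. Reveal also the observations up to $t_j$, which determine each $F_{cj}$. Conditionally on all this, the pairs $(J_c,g^j_c)$ of undecided subgroups are independent, and for $s=\pm1$,
$$
\Pr(J_c=j,\ g_c^j=s)=\frac{p_j(1-sF_{cj})}{2(p_j+p_*)},\qquad
\Pr(J_c=*,\ g_c^j=s)=\frac{p_*+sp_jF_{cj}}{2(p_j+p_*)}.
$$
These probabilities sum to $1/2$. The signs are therefore uniform and independent of the first $t_j$ rounds, and they may be drawn before the experiment starts. At time $t_j$, the design promotes each undecided $c$ with probability
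$$
\frac{p_j(1-g_c^jF_{cj})}{p_j+p_*}.
$$
Later rounds depend on $g^j$ only through the types, so this reproduces the joint law.

Now condition on $\theta$, $g^j$, the revealed types, and independent uniform variables used for the promotions. What remains is a fixed contrast and a deterministic design with at most $L$ updates. In this design the $\theta_c$ enter as fixed reference values. This proves the claim.

Write $\operatorname{Err}_V$ for $\operatorname{Err}_V(V^\top\hat\theta)$, redefined as zero if $V=0$ or $\theta\notin[-1,1]^d$. By the claim, it suffices to prove (a) and (b) for some test contrast in the reference experiment.

**Step 3: Typical counts.** Let $\mathcal E_1\in\mathcal G$ be the event that, for all $c$,
$$
\nu_1^2/4\le N_{c1}\le\nu_1^2,\qquad N_{cj}\le\nu_j^2\quad(2\le j\le J_c),
$$
and that $p_jd/2\le d_j\le2p_jd$ for all $j\in[L+1]$.

Given the types, the counts are binomial. The mean of $N_{c1}$ lies in $[\nu_1^2/3,\nu_1^2/2]$, and each other listed count has mean at most $\nu_j^2/2$. By (6), every $\nu_j^2$ is at least $K_0\log(2d)$. We apply Chernoff's inequality and a union bound over at most $2d^2$ counts.

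By Chebyshev's inequality, the conditions on the $d_j$ fail with probability at most
$$
\sum_j\frac4{p_jd}\lesssim\frac{2^{L/4}}d\le\rho^{-7/4}. \tag{8}
$$
Hence $\Pr(\mathcal E_1)\ge0.99$ when $K_0$ and $\rho_0$ are large.

**Step 4: Replacing the noise sums by the $F_{cj}$.** Work on $\mathcal E_1$ and fix $c\in\mathcal C_*$. Let $\|\cdot\|_{\mathcal G}$ be the $L^2$ norm given $\mathcal G$. Define
$$
R_{cj}=S_{cj}-a_jF_{cj},\qquad W_c=\mathbb E_{\mathcal D}R_{c1}+\sum_{j=2}^LR_{cj}+S_{c*}-\frac{\theta_c}{\tau^2}.
$$
Identity (7) becomes
$$
1=\sum_{j=1}^La_j\mathbb E_{\mathcal D}[\delta_cF_{cj}]+\mathbb E_{\mathcal D}[\delta_cW_c]+\operatorname{Cov}_{\mathcal D}(\delta_c,R_{c1}). \tag{9}
$$

Let $\xi=S_{c1}/\sqrt{N_{c1}}$. The clipping in $F_{c1}$ is inactive on $\mathcal E_1$, so $R_{c1}=\sqrt{N_{c1}}(\xi-\lambda\operatorname{sgn}\xi)$. Given $\mathcal D$, we have $\xi\sim N(\mu_c,\varsigma^2)$, where $\mu_c=\mathbb E_{\mathcal D}\xi$ and $\varsigma^2=N_{c1}/I_c$. Given $\mathcal G$, the variable $\xi$ is standard normal, so $\mu_c\sim N(0,1-\varsigma^2)$. Furthermore,
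$$
1-\varsigma^2\le\frac{\tau^{-2}+\sum_{j\ge2}\nu_j^2}{\nu_1^2/4}\le\frac4{\rho^2}+16\kappa^2\le\frac{20}\rho .
$$
In particular, $\varsigma\ge1/2$ when $\rho_0$ is large.

Given $\mathcal D$, the error $\delta_c$ equals $\xi/\sqrt{N_{c1}}$ plus a constant. Gaussian integration by parts yields
$$
\operatorname{Cov}_{\mathcal D}(\delta_c,R_{c1})=\varsigma^2-\varsigma e^{-\mu_c^2/(2\varsigma^2)}\le\frac{\mu_c^2}{2\varsigma}\le\mu_c^2. \tag{10}
$$
Next, $\lambda\mathbb E_{\mathcal D}\operatorname{sgn}\xi=\int_0^{\mu_c/\varsigma}e^{-x^2/2}\,dx$, which differs from $\mu_c/\varsigma$ by at most $|\mu_c/\varsigma|^3/6$. Therefore
$$
|\mathbb E_{\mathcal D}R_{c1}|\lesssim\nu_1\big(|\mu_c|/\rho+|\mu_c|^3\big),\qquad\|\mathbb E_{\mathcal D}R_{c1}\|_{\mathcal G}\lesssim\sqrt n\,\rho^{-5/2}.
$$

For $2\le j\le L$, we have $|R_{cj}|=(|S_{cj}|-a_j)_+\le S_{cj}^2/(4a_j)$. Hence $\|R_{cj}\|_{\mathcal G}\le\nu_j^2/a_j=\kappa^2a_j$, and $\sum_j\kappa^2a_j\lesssim\sqrt n/\rho^2$. Finally, $\|S_{c*}\|_{\mathcal G}\le\nu_*$ and $\|\theta_c/\tau^2\|_{\mathcal G}=\sqrt n/\rho^2$. Together these give
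$$
\|W_c\|_{\mathcal G}\lesssim\nu_*+\sqrt n/\rho^2. \tag{11}
$$

**Step 5: A good event for the posterior.** For a large universal $K_1$, let $\mathcal E\in\mathcal D$ be the part of $\mathcal E_1$ on which:

1. $\sum_{c\in\mathcal C_*}\mu_c^2\le d/8$;
2. $\sum_{c\in\mathcal C_*}\mathbb E_{\mathcal D}W_c^2\le K_1d\,(\nu_*+\sqrt n/\rho^2)^2$;
3. $\sum_{c\in\mathcal C_j}\mathbb E_{\mathcal D}(a_jF_{cj})^2\le3d_j\nu_j^2$ for every $j\in[L]$;
4. $\Pr_{\mathcal D}(\theta\notin[-1,1]^d)\le0.01$.

Conditions 1 and 2 are controlled by Markov's inequality, using $\|\mu_c\|_{\mathcal G}^2\le20/\rho$ and (11).

In condition 3, the summands are independent given $\mathcal G$. They have means at most $2\nu_j^2$ and second moments at most $3\nu_j^4$. Chebyshev's inequality bounds the failure probability by $\sum_j3/d_j\lesssim\rho^{-7/4}$, as in (8).

For condition 4, (6) gives $\Pr(\theta\notin[-1,1]^d)\le2d\,e^{-1/(2\tau^2)}\le(2d)^{1-K_0/2}$, and Markov's inequality applies again.

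Thus $\Pr(\mathcal E)\ge0.9$ when $K_0$, $K_1$ and $\rho_0$ are large.

**Step 6: What accuracy on the test contrasts implies.** For a test contrast $V$, define the conditional quantile
$$
Q(V)=\sup\{x\ge0:\Pr\nolimits_{\mathcal D}(\operatorname{Err}_V\ge x)\ge0.3\}.
$$
The supremum is attained, so
$$
\mathbb E\operatorname{Err}_V\ge0.3\,\mathbb EQ(V),\qquad\Pr(\operatorname{Err}_V\ge x)\ge0.3\Pr(Q(V)\ge x). \tag{12}
$$

We need two bounds on the stabilized standard error. Keeping only batch $1$ in (1)–(2) gives $s_T(v)\le3\rho\|v\|_2/\sqrt n$ for every $v$. If $v$ is supported on $\mathcal C_j$ with $j\le L$, keeping only the rounds after $t_j$ gives $s_T(v)\le\sqrt2\|v\|_2/(r_j\sqrt n)$. Since $r_*=1/\rho$,
$$
s_T(v^j)\le\frac3{r_j}\sqrt{\frac{d_j}n}\quad(j\in[L+1]),\qquad s_T(g^j)\le3\rho\sqrt{\frac dn}\quad(j\in[L]). \tag{13}
$$

Work on $\mathcal E$, and let $B_j^2=\sum_{c\in\mathcal C_j}\mathbb E_{\mathcal D}\delta_c^2$. Given $\mathcal D$, the variable $\delta^\top v^j$ is a sum of independent symmetric terms. Its second moment is $B_j^2$. Its fourth moment is at most $3B_j^4$, because each $\delta_c$ is conditionally Gaussian. The Paley–Zygmund inequality gives
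$$
\Pr\nolimits_{\mathcal D}\big(|\delta^\top v^j|\ge B_j/10\big)\ge0.99^2/3>0.32.
$$
With condition 4 and (13), this shows
$$
B_j\le\frac{30}{r_j}\sqrt{\frac{d_j}n}\,Q(v^j)\le30\rho\sqrt{\frac dn}\,Q(v^j). \tag{14}
$$

Given $\mathcal D$, the variable $\delta^\top g^j$ is also a sum of independent terms. Its variance is at most $B_j^2+B_*^2$, and its mean is
$$
M_j=\frac{p_j}{p_*}\sum_{c\in\mathcal C_*}\mathbb E_{\mathcal D}[\delta_cF_{cj}]-\sum_{c\in\mathcal C_j}\mathbb E_{\mathcal D}[\delta_cF_{cj}]. \tag{15}
$$
By Chebyshev's inequality, $|\delta^\top g^j|\ge|M_j|-2(B_j+B_*)$ with conditional probability at least $3/4$. Condition 4, (13) and (14) then give
$$
|M_j|\lesssim\rho\sqrt{d/n}\,\big\{Q(g^j)+Q(v^j)+Q(v^*)\big\}. \tag{16}
$$

**Step 7: Combining the constraints.** Sum (9) over $\mathcal C_*$, where $d_*\ge d/4$. By (10) and condition 1, the covariance terms contribute at most $d/8$. Use (15) to express each sum $\sum_{\mathcal C_*}\mathbb E_{\mathcal D}[\delta_cF_{cj}]$ through $M_j$ and the corresponding sum over $\mathcal C_j$. Cauchy–Schwarz with conditions 2 and 3 yields
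$$
\frac d8\le\sum_{j=1}^L\frac{a_j|M_j|+B_j\nu_j\sqrt{3d_j}}{p_j}+B_*\sqrt{K_1d}\,\Big(\nu_*+\frac{\sqrt n}{\rho^2}\Big).
$$
Divide by $d$ and substitute (14) and (16). We have $d_j\le2p_jd$, $\sqrt d\ge\rho$ and $\sqrt{r_{j-1}}/p_j\lesssim2^{-j/4}$. It follows that on $\mathcal E$,
$$
1\lesssim\frac1\rho\sum_{j=1}^L2^{-j/4}\big\{Q(g^j)+Q(v^j)+Q(v^*)\big\}+\sum_{j=1}^{L+1}\frac{\nu_j}{r_j\sqrt n}\,Q(v^j)+\frac{Q(v^*)}\rho .
$$
Here $\nu_1/(r_1\sqrt n)=2/\rho$, and $\nu_j/(r_j\sqrt n)=2\kappa\sqrt{r_{j-1}}/(\rho r_j)$ for $j\ge2$. So there are deterministic weights $\omega_V\ge0$ and a universal $K$ such that
$$
\sum_V\omega_V\le K\Delta\qquad\text{and}\qquad\sum_V\omega_VQ(V)\ge1\ \text{ on }\mathcal E.
$$

Taking expectations shows that $\mathbb EQ(V)\ge0.9/(K\Delta)$ for some $V$. By (12), this proves (a).

On $\mathcal E$, at least one of the $2L+1$ test contrasts has $Q(V)\ge1/(K\Delta)$. One of them therefore has this property with probability at least $0.9/(2L+1)$. By (12), this proves (b). ∎
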